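\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\LRa}{\Leftrightarrow}
\newcommand{\LJ}{\mathsf{LJp}}
\newcommand{\impI}{({\supset}I)}
\newcommand{\impE}{({\supset}E)}

\title{A converse to the feasible disjunction property for intuitionistic extended Frege proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intuitionistic extended Frege proof of any propositional sequent can be converted into a monotone circuit solving a disjunction problem for its subformulas, together with a classical extended Frege proof that the circuit is correct. We show that any such pair can be converted back, and that both conversions take polynomial time. Hence, in a sequent calculus where formulas and lines may be shared, all implications other than subformulas of the end-sequent can be eliminated in polynomial time. This fails if either kind of sharing is forbidden.
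\end{abstract}

An intuitionistic proof of $\alpha_0\lor\alpha_1$ guarantees that one of the $\alpha_i$ is provable. This \emph{disjunction property} (DP) is feasible, in the sense that a provable disjunct can be found from the proof in polynomial time.

Buss and Mints \cite{BM} proved this for natural deduction, and Buss and Pudl\'ak \cite{BP} for the sequent calculus. Ferrari, Fiorentini and Fiorino \cite{FFF} admitted Harrop formulas as assumptions. Arai \cite{Arai} admitted arbitrary assumptions together with a choice of their strictly positive disjuncts, and obtained a $\mathsf P$-complete problem.

These algorithms close a set of sequents taken from the proof under cut. Such a closure is computed by a monotone circuit. On this basis Hrube\v s \cite{H07,H09} proved exponential lower bounds for intuitionistic extended Frege proofs; see also Je\v r\'abek \cite{J09,Jsimple}. His argument concerns formulas of a special shape, for which the circuit is an interpolant, and for those formulas one can also return from a monotone interpolant to a proof. For a general formula the closure seems to retain little of the proof, since it treats every implication as an atom.

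We show that it retains enough to rebuild a proof, given only classical reasoning. For an arbitrary sequent $\sigma$ we define \emph{disjunction circuits}. They are monotone circuits acting on sets of subformulas of $\sigma$, and their correctness is a classical tautology. An intuitionistic extended Frege proof of $\sigma$ yields in polynomial time a disjunction circuit and a classical extended Frege proof of its correctness, cf.\ Theorem \ref{th:extract}. Conversely, every such pair yields a proof of $\sigma$ in polynomial time, cf.\ Theorem \ref{th:build}. There are three consequences.

First, new implications never shorten extended Frege proofs by more than a polynomial. Suppose that formulas are written as circuits and lines may be reused. Then any derivation can be transformed in polynomial time into one containing only $\land,\lor$-combinations of subformulas of the end-sequent, cf.\ Theorem \ref{th:sub}. If there are $n$ subformulas, the new derivation introduces an implication $O(n^2)$ times, however long the given one was. If either formulas or lines cannot be shared, the transformation can cost $2^{n^{\Omega(1)}}$, cf.\ Theorem \ref{th:share}.

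Second, monotone circuits account for all the non-classical hardness of intuitionistic extended Frege proofs. When instances of classically valid $\land,\lor$-sequents are admitted as axioms, the proof size of a derivable $\sigma$ is polynomially related to $n$ plus the size of its smallest disjunction circuit. Without these axioms, the same holds for all derivable $\sigma$ iff the classical extended Frege system is polynomially bounded, cf.\ Theorem \ref{th:complete}.

Third, it is unknown whether extended Frege proofs can be superpolynomially shorter than Frege proofs in intuitionistic logic \cite[\S2]{J17}. We show that such a separation implies $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$ or a superpolynomial lower bound for classical Frege proofs, cf.\ Theorem \ref{th:frege}.

The closest earlier results are the following. Je\v r\'abek \cite{J17} eliminates $\land,\lor,\bot$ from intuitionistic extended Frege proofs in favour of implication, which is the direction opposite to ours. In classical logic, Atserias, Galesi and Pudl\'ak \cite{AGP} and Je\v r\'abek \cite{J12} eliminate non-monotone cuts by the pseudo-complements of Berkowitz \cite{Ber}, and we borrow this device. For Frege systems on quantified Boolean formulas, Beyersdorff and Pich \cite{BePi} show that every lower bound comes from circuit complexity or from propositional proof complexity.

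Our extraction of circuits is the feasible form of Aczel's slash \cite{Aczel} used in \cite{FFF,Arai,J09,Jsimple}, carried out inside a classical proof. Arguments of this kind are internalized for other logics in \cite{Jbb}. What is new is a correctness condition that makes sense for every sequent, and the converse. The converse rests on the observation that the threshold formulas which simulate classical negation also measure progress along a Kripke model.

\section{Sequent calculus $\LJ$}

Formulas are built from atoms and the constants $\bot,\top$ by $\land,\lor,\supset$. The symbol $\circ$ stands for $\land$ or $\lor$. A formula without $\supset$ is \emph{monotone}. A \emph{monotone combination} of a set of formulas is built from its members and the constants by $\land,\lor$.

A \emph{sequent} $\Gamma\Ra\Delta$ is a pair of finite sets of formulas and means $\bigwedge\Gamma\supset\bigvee\Delta$, where $\bigwedge\emptyset\equiv\top$ and $\bigvee\emptyset\equiv\bot$. Commas denote unions, which need not be disjoint. We write $\alpha\LRa\beta$ for the two sequents $\alpha\Ra\beta$ and $\beta\Ra\alpha$. The intuitionistic calculus $\LJ$ is as follows.

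\medskip\noindent
{\bf Lattice axioms}. For $i=0,1$,
\begin{gather*}
\alpha\Ra\alpha\qquad\quad \bot\Ra\qquad\quad \Ra\top\\
\alpha_0\land\alpha_1\Ra\alpha_i\qquad\quad \alpha_0,\alpha_1\Ra\alpha_0\land\alpha_1\\
\alpha_i\Ra\alpha_0\lor\alpha_1\qquad\quad \alpha_0\lor\alpha_1\Ra\alpha_0,\alpha_1
\end{gather*}
{\bf Axiom} $\impE$. $\quad\alpha,\alpha\supset\beta\Ra\beta$.

\medskip\noindent
{\bf Inference rules}. Weakening, cut and $\impI$:
\[
\frac{\Gamma\Ra\Delta}{\Gamma,\Gamma'\Ra\Delta,\Delta'}
\qquad
\frac{\Gamma\Ra\Delta,\alpha\qquad\alpha,\Gamma'\Ra\Delta'}{\Gamma,\Gamma'\Ra\Delta,\Delta'}
\qquad
\frac{\alpha,\Gamma\Ra\beta}{\Gamma\Ra\alpha\supset\beta}
\]

A \emph{derivation} is a sequence of sequents, its \emph{lines}, each of which is an axiom or follows from earlier lines by a rule. Hypotheses are allowed only when mentioned. A derivation is \emph{tree-like} if each line is used as a premiss at most once.

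The \emph{size} $|\cdot|$ of a formula, a sequent or a family of formulas is the number of its distinct subformulas. Thus a family of monotone formulas is a monotone circuit, and its size is the number of nodes. The size of a derivation is the number of its lines plus the number of its distinct subformulas. The \emph{length} $\|\cdot\|$ is the number of symbols when everything is written out. Our algorithms store formulas as circuits. Two quantities are \emph{polynomially related} if each is bounded by a fixed polynomial in the other.

By the usual simulations \cite{CR}, $\LJ$ measured by length is equivalent to the intuitionistic Frege system. Measured by size, it is equivalent to the Frege system operating on circuits, and hence to the extended Frege system \cite[\S3]{J09}. Each inference of the natural deduction system in \cite{Arai} takes a bounded number of lines in $\LJ$.

\begin{definition}
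A derivation of $\sigma$ is \emph{$\supset$-analytic} if every formula in it is a monotone combination of subformulas of $\sigma$. A \emph{lattice derivation} is a derivation that uses neither $\impE$ nor $\impI$; its formulas may be arbitrary.
\end{definition}

\begin{proposition}\label{pr:lattice}\leavevmode
\begin{enumerate}
\item In a lattice derivation from hypotheses, substitute formulas for atoms, and then add fixed formulas to the left and to the right of every line. Up to a weakening at each axiom, the result is a lattice derivation from the transformed hypotheses.
\item {\rm (Monotonicity)} Let $A(\vec z)$ be monotone. The sequent $\Gamma,A(\vec\alpha)\Ra A(\vec\beta),\Delta$ has a lattice derivation with $O(|A|)$ lines from the sequents $\Gamma,\alpha_i\Ra\beta_i,\Delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Substitution preserves lattice axioms, and both operations preserve weakenings and cuts. The second claim follows by induction on $A$, each distinct subformula being treated once.
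\end{proof}

For classical logic we take atoms in pairs $x,\bar x$, and read $\bar x$ as the negation of $x$. A \emph{classical derivation} is a lattice derivation which consists of monotone formulas in these atoms and may use the additional axioms
\[
x,\bar x\Ra\qquad\qquad\Ra x,\bar x.
\]
Let $\overline A$ result from $A$ by exchanging $x$ with $\bar x$, $\land$ with $\lor$, and $\bot$ with $\top$. By induction on $A$, the sequents $A,\overline A\Ra$ and $\Ra A,\overline A$ have classical derivations of size $O(|A|)$.

This is the classical sequent calculus for negation normal forms. It is sound and complete for consequence from hypotheses. Measured by size it is equivalent to the classical extended Frege system, and measured by length to the classical Frege system.

\section{Threshold formulas}

We need a little counting within lattice derivations. Proposition \ref{pr:threshold} is essentially in \cite{AGP}.

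\begin{definition}
For a list of formulas $\vec\alpha=\alpha_1,\dots,\alpha_n$ let
\[
T^j_0:\equiv\top,\qquad T^0_{k+1}:\equiv\bot,\qquad
T^{j+1}_{k+1}:\equiv T^j_{k+1}\lor(T^j_k\land\alpha_{j+1}).
\]
Define $T^j_{k,i}$ in the same way from the list whose $i$-th entry is changed to $\bot$. Put $T_k:\equiv T_k(\vec\alpha):\equiv T^n_k$ and $T_{k,i}:\equiv T_{k,i}(\vec\alpha):\equiv T^n_{k,i}$.
\end{definition}

Thus $T_k$ says that at least $k$ entries hold, and $T_{k,i}$ says that at least $k$ entries other than the $i$-th hold.

\begin{proposition}\label{pr:threshold}
For $0\le k\le n$ and $1\le i\le n$, lattice derivations of the following sequents can be constructed in polynomial time. They contain only monotone combinations of $\vec\alpha$.
\begin{enumerate}
\item[(a)] $\Ra T_0$ and $T_{n+1}\Ra$.
\item[(b)] $T_k\Ra\alpha_i,T_{k,i}$.
\item[(c)] $\alpha_i,T_{k,i}\Ra T_{k+1}$.
\end{enumerate}
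\end{proposition}
\begin{proof}
(a) The first sequent is an axiom. For the second, derive $T^j_k\Ra$ for $j<k\le n+1$ by induction on $j$.

(b) Apply monotonicity with $\Delta=\{\alpha_i\}$ to the sequents $\alpha_i\Ra\bot,\alpha_i$ and $\alpha_j\Ra\alpha_j,\alpha_i$ for $j\ne i$.

(c) We derive $\alpha_i,T^j_{k,i}\Ra T^j_{k+1}$ for all $k\le n$ by induction on $j\ge i$. For $j=i$, cut $T^i_{k,i}\Ra T^{i-1}_k$ with $\alpha_i,T^{i-1}_k\Ra T^i_{k+1}$. In the step to $j+1$, the case $k=0$ follows from $T^j_1\Ra T^{j+1}_1$. For $k>0$, the induction hypothesis for $k$ and $k-1$ gives by monotonicity
\[
\alpha_i,\ T^j_{k,i}\lor(T^j_{k-1,i}\land\alpha_{j+1})\ \Ra\ T^j_{k+1}\lor(T^j_k\land\alpha_{j+1}),
\]
which is the required sequent.
\end{proof}

\begin{proposition}\label{pr:fix}
Let $A_1(\vec z),\dots,A_N(\vec z)$ be monotone formulas in $\vec z=z_1,\dots,z_N$ and possibly other atoms. Put $G^0_i:\equiv\bot$ and $G^{t+1}_i:\equiv A_i(\vec G^t)$. Lattice derivations of the sequents $A_i(\vec G^N)\Ra G^N_i$ can be constructed in polynomial time.
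\end{proposition}
\begin{proof}
Monotonicity gives $G^t_i\Ra G^{t+1}_i$ by induction on $t$. Let $\theta_t:\equiv T_t(\vec G^t)$. For $t\le N$, Proposition \ref{pr:threshold} and monotonicity give
\begin{gather*}
\theta_t\Ra G^t_i,T_{t,i}(\vec G^t),\qquad
T_{t,i}(\vec G^t)\Ra T_{t,i}(\vec G^{t+1}),\\
G^{t+1}_i,T_{t,i}(\vec G^{t+1})\Ra\theta_{t+1}.
\end{gather*}
Two cuts yield
\begin{equation}\label{eq:grow}
\theta_t,G^{t+1}_i\Ra G^t_i,\theta_{t+1}.
\end{equation}
We now derive $G^{t+1}_i\Ra G^t_i,\theta_{t+1}$ for all $i$ by induction on $t\le N$. For $t=0$ use (\ref{eq:grow}) and $\theta_0\equiv\top$. For $t>0$, monotonicity of $A_i$ turns the sequents $G^t_j\Ra G^{t-1}_j,\theta_t$ into $G^{t+1}_i\Ra G^t_i,\theta_t$, and we cut with (\ref{eq:grow}). Finally take $t=N$ and cut with $\theta_{N+1}\Ra$.
\end{proof}

\section{Disjunction circuits}

Fix a sequent $\sigma=(\Gamma_0\Ra\Delta_0)$. Let $S$ be the set of its subformulas, $n$ the cardinality of $S$, and $I$ the set of implications in $S$. Take a new atom $x_\alpha$ for each $\alpha\in S$. A set $X\subseteq S$ is identified with the truth assignment that makes $x_\alpha$ true iff $\alpha\in X$. For any family $(A_\alpha)$ indexed by formulas we write $A_\Gamma$ for $\{A_\alpha:\alpha\in\Gamma\}$.

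\begin{definition}
A set $X\subseteq S$ is \emph{saturated} if it satisfies the following sequents, for all constants $c$ and all formulas $\alpha\circ\beta$ and $\alpha\supset\beta$ in $S$:
\begin{equation}\tag{S}
x_c\LRa c,\qquad x_{\alpha\circ\beta}\LRa x_\alpha\circ x_\beta,\qquad
x_\alpha,x_{\alpha\supset\beta}\Ra x_\beta,\qquad x_\beta\Ra x_{\alpha\supset\beta}.
\end{equation}
An implication $\alpha\supset\beta$ in $I$ is \emph{open at $X$} if neither $\alpha$ nor $\alpha\supset\beta$ belongs to $X$.
\end{definition}

A saturated antecedent contains a disjunct of each of its disjunctions, much like the strengthened antecedents of \cite{Arai}. It has the following DP, a form of the admissibility of Visser's rules, cf.\ \cite{Iem}.

\begin{proposition}\label{pr:dp}
Let $X$ be saturated. If $X\Ra S\setminus X$ is derivable, then $X\Ra\gamma$ is derivable for some $\gamma$ open at $X$.
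\end{proposition}
\begin{proof}
Suppose that for each open $\gamma$ there is a Kripke model whose root forces $X$ and not $\gamma$. Put a new root $w$ below the disjoint union of these models, and let $w$ force exactly the atoms in $X$. We show by induction that $w$ forces a member of $S$ iff it belongs to $X$. Then $w$ refutes $X\Ra S\setminus X$.

Only the case $\gamma\equiv(\alpha\supset\beta)$ needs an argument. If $\gamma\in X$, then all old nodes force $\gamma$, and $\alpha\in X$ implies $\beta\in X$. So $w$ forces $\gamma$. If $\gamma\notin X$ and $\alpha\in X$, then $\beta\notin X$, so $w$ does not force $\gamma$. In the remaining case $\gamma$ is open, and it fails at an old root.
\end{proof}

Let $F=(F_\gamma)_{\gamma\in I}$ be a family of monotone formulas in the atoms $x_\alpha$, without the $\bar x_\alpha$. Write $F(X)$ for the set of $\gamma\in I$ such that $X$ satisfies $F_\gamma$. We think of $F(X)$ as a set of implications claimed to follow from $X$. If these claims or $\sigma$ itself would make $X\Ra S\setminus X$ derivable, we require $F$ to choose a disjunct as in Proposition \ref{pr:dp}.

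\begin{definition}\label{df:circuit}
$F$ is a \emph{disjunction circuit} for $\sigma$ if $F(X)$ contains an implication open at $X$ whenever $X$ is saturated and one of the following holds:
\begin{enumerate}
\item $F(X)\not\subseteq X$.
\item $\Gamma_0\subseteq X$ and $\Delta_0\cap X=\emptyset$.
\end{enumerate}
\end{definition}

Intuitionistic derivability does not occur in this definition. By contraposition, it says that (S) and the sequents
\begin{equation}\tag{H}
F_\gamma\Ra x_\alpha,x_\gamma\qquad\text{for }\gamma\equiv(\alpha\supset\beta)\in I
\end{equation}
classically imply the sequents
\begin{equation}\tag{C}
F_\gamma\Ra x_\gamma\quad\text{for }\gamma\in I,\qquad\qquad x_{\Gamma_0}\Ra x_{\Delta_0}.
\end{equation}

\begin{definition}
A \emph{verification} of $F$ is a classical derivation in the atoms $x_\alpha,\bar x_\alpha$, from the hypotheses (S) and (H), which contains all the sequents (C).
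\end{definition}

Thus $F$ is a disjunction circuit iff it has a verification. The basic example is given by the monotone \emph{consequence function}
\[
K_\sigma(X):=\{\gamma\in I: X\Ra\gamma\text{ is derivable}\}.
\]

\begin{proposition}\label{pr:K}
If $\sigma$ is derivable, then every monotone circuit computing $K_\sigma$ is a disjunction circuit for $\sigma$.
\end{proposition}
\begin{proof}
In both cases of Definition \ref{df:circuit}, weakening gives $X\Ra S\setminus X$. Apply Proposition \ref{pr:dp}.
\end{proof}

\section{Polynomial time conversions}

\subsection{From derivations to circuits}\label{ss:extract}

Let $d$ be a derivation of $\sigma$, let $U\supseteq S$ be the set of its subformulas, and let $N$ be the cardinality of $U$. We may assume that $d$ contains every axiom $\Ra\top$, \ $\alpha_0,\alpha_1\Ra\alpha_0\land\alpha_1$ and $\alpha_i\Ra\alpha_0\lor\alpha_1$ whose right-hand formula is in $U$. For $\alpha\in U\setminus S$ read $x_\alpha$ as $\bot$.

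In this subsection a sequent is \emph{obtained} if a classical derivation of it is constructed in time polynomial in $|d|$. Each induction below has polynomially many steps. Each step adds polynomially many lines and refers to the earlier lines without copying them.

\begin{definition}
For $\alpha\in U$ let
\[
G^0_\alpha:\equiv\bot,\qquad
G^{t+1}_\alpha:\equiv x_\alpha\lor\bigvee\Bigl\{\bigwedge G^t_\Gamma:\ \Gamma\Ra\alpha\text{ is a line of }d\Bigr\},
\]
and put $G_\alpha:\equiv G^N_\alpha$. Let $F_\gamma:\equiv G_\gamma$ for $\gamma\in I$.
\end{definition}

So $X$ satisfies $G_\alpha$ iff $\alpha$ results from $X$ by cuts with the single-succedent lines of $d$. This is the immediate derivability of \cite{BM,Arai}. The circuit has size $O(|d|^3)$. By Proposition \ref{pr:fix} we obtain
\begin{equation}\label{eq:closed}
x_\alpha\Ra G_\alpha\quad\text{for }\alpha\in U,\qquad\quad
G_\Gamma\Ra G_\alpha\quad\text{for each line }\Gamma\Ra\alpha\text{ of }d.
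\end{equation}
Next we write the slash as a circuit. It is in general not monotone in $X$.

\begin{definition}
For members of $U$ let $V_p:\equiv x_p$ if $p$ is an atom, $V_c:\equiv c$ if $c$ is a constant, and
\[
V_{\alpha\circ\beta}:\equiv V_\alpha\circ V_\beta,\qquad
V_{\alpha\supset\beta}:\equiv G_{\alpha\supset\beta}\land(\overline{V_\alpha}\lor V_\beta).
\]
\end{definition}

Since $\overline{\overline A}\equiv A$, the formulas $V_\alpha$ and $\overline{V_\alpha}$ together have size $O(|d|^3)$.

\begin{proposition}\label{pr:sound}
{\rm (Soundness)} Without hypotheses we obtain $V_\alpha\Ra G_\alpha$ for every $\alpha\in U$, and $V_\Gamma\Ra V_\Delta$ for every line $\Gamma\Ra\Delta$ of $d$.
\end{proposition}
\begin{proof}
The first claim is proved by induction on $\alpha$. It is immediate for $\bot$ and for implications. For atoms it is part of (\ref{eq:closed}). For $\top$, conjunctions and disjunctions, use the induction hypothesis and (\ref{eq:closed}) for the axioms that we put into $d$.

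The second claim is proved by induction along $d$. The map $\alpha\mapsto V_\alpha$ preserves lattice axioms, weakenings and cuts. For an axiom $\impE$, the sequent $V_\alpha,V_{\alpha\supset\beta}\Ra V_\beta$ follows from $V_\alpha,\overline{V_\alpha}\Ra$.

Suppose that $\Gamma\Ra\alpha\supset\beta$ is inferred by $\impI$. The induction hypothesis $V_\alpha,V_\Gamma\Ra V_\beta$ and the sequent $\Ra V_\alpha,\overline{V_\alpha}$ give $V_\Gamma\Ra\overline{V_\alpha}\lor V_\beta$. The first claim and (\ref{eq:closed}) give $V_\Gamma\Ra G_{\alpha\supset\beta}$. Hence $V_\Gamma\Ra V_{\alpha\supset\beta}$.
\end{proof}

\begin{proposition}\label{pr:agree}
From {\rm (S)} and {\rm (H)} we obtain $x_\gamma\LRa V_\gamma$ for every $\gamma\in S$.
\end{proposition}
\begin{proof}
By induction on $\gamma$. The case of an atom is trivial. Constants, conjunctions and disjunctions are handled by (S) and monotonicity. Let $\gamma\equiv(\alpha\supset\beta)$.

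By (S) and the induction hypothesis we have $x_\gamma,V_\alpha\Ra V_\beta$, and hence $x_\gamma\Ra\overline{V_\alpha}\lor V_\beta$. Together with $x_\gamma\Ra G_\gamma$ this gives $x_\gamma\Ra V_\gamma$.

Conversely, $V_\gamma\Ra G_\gamma$ and (H) give $V_\gamma\Ra x_\alpha,x_\gamma$. The induction hypothesis turns $V_\alpha,V_\gamma\Ra V_\beta$ into $x_\alpha,V_\gamma\Ra x_\beta$, and (S) contains $x_\beta\Ra x_\gamma$. Two cuts yield $V_\gamma\Ra x_\gamma$.
\end{proof}

From (S) and (H) we now obtain $G^t_\alpha\Ra V_\alpha$ for all $\alpha\in U$, by induction on $t\le N$. The case $t=0$ is trivial. Consider the disjuncts of $G^{t+1}_\alpha$. We have $x_\alpha\Ra V_\alpha$, either by Proposition \ref{pr:agree} or because $x_\alpha\equiv\bot$. For a line $\Gamma\Ra\alpha$ of $d$ we have $G^t_\Gamma\Ra V_\alpha$, by the induction hypothesis and Proposition \ref{pr:sound}. This completes the induction.

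In particular we have $F_\gamma\Ra V_\gamma$ for $\gamma\in I$. Proposition \ref{pr:sound} also gives $V_{\Gamma_0}\Ra V_{\Delta_0}$. By Proposition \ref{pr:agree} these sequents yield (C). We have proved the following.

\begin{theorem}\label{th:extract}
From an $\LJ$-derivation of a sequent $\sigma$ one can compute in polynomial time a disjunction circuit for $\sigma$ and a verification of it.
\end{theorem}

\subsection{From circuits to derivations}\label{ss:build}

Now let $F$ be any disjunction circuit for $\sigma$, and let $\pi$ be a verification of it. List the members of $S$ in some order and form the threshold formulas of this list. Write $T_{k,\alpha}$ for $T_{k,i}$ when $\alpha$ is the $i$-th entry.

Consider a node of a Kripke model that forces exactly $k$ members of $S$. It forces $T_{k,\alpha}$ iff it does not force $\alpha$, so $\pi$ can be read at this node. Moreover, a counterexample to an open implication lies at a node forcing more than $k$ members of $S$. This suggests a downward induction on $k$.

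\begin{definition}
For $0\le k\le n$, let $A^{(k)}$ result from $A$ by substituting $\alpha$ for $x_\alpha$ and $T_{k,\alpha}$ for $\bar x_\alpha$, for all $\alpha\in S$. The \emph{$k$-translation} of a sequent $\Gamma\Ra\Delta$ is
\[
T_k,\Gamma^{(k)}\Ra\Delta^{(k)},T_{k+1}.
\]
\end{definition}

Since no $\bar x_\alpha$ occurs in $F_\gamma$, the formula $F_\gamma^{(k)}$ does not depend on $k$. We denote it by $F^*_\gamma$. This is where the monotonicity of $F$ is used. For $0\le k\le n+1$ let $\mathcal A_k$ consist of the sequents
\[
T_k,F^*_\gamma\Ra\gamma\quad\text{for }\gamma\in I,\qquad\qquad T_k,\Gamma_0\Ra\Delta_0.
\]

\begin{proposition}\label{pr:open}
Let $k\le n$ and $\gamma\equiv(\alpha\supset\beta)\in I$. The sequent $T_k,F^*_\gamma\Ra\alpha,\gamma$ is derivable from $\mathcal A_{k+1}$ with one application of $\impI$.
\end{proposition}
\begin{proof}
Proposition \ref{pr:threshold}(c), $\mathcal A_{k+1}$ and $\impE$ supply
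\[
\alpha,T_{k,\alpha}\Ra T_{k+1},\qquad T_{k+1},F^*_\gamma\Ra\gamma,\qquad\alpha,\gamma\Ra\beta.
\]
Two cuts give $\alpha,T_{k,\alpha},F^*_\gamma\Ra\beta$, and $\impI$ gives $T_{k,\alpha},F^*_\gamma\Ra\gamma$. Cut this with the sequent $T_k\Ra\alpha,T_{k,\alpha}$ of Proposition \ref{pr:threshold}(b).
\end{proof}

\begin{proposition}\label{pr:step}
Let $k\le n$. The sequents $\mathcal A_k$ are derivable from $\mathcal A_{k+1}$ and the sequents $\beta\Ra\alpha\supset\beta$ for $(\alpha\supset\beta)\in I$. The derivation is constructed in polynomial time, contains only monotone combinations of $S$, and applies $\impI$ at most $n$ times.
\end{proposition}
\begin{proof}
Regard $\pi$ as a lattice derivation whose hypotheses are the two kinds of classical axioms, (S) and (H). We derive the $k$-translation of each hypothesis, omitting weakenings.

For $\Ra x_\alpha,\bar x_\alpha$ use Proposition \ref{pr:threshold}(b). For $x_\alpha,\bar x_\alpha\Ra$ use Proposition \ref{pr:threshold}(c). The substitution turns each sequent in (S) into an axiom $\alpha\Ra\alpha$, an axiom $\impE$, or a sequent $\beta\Ra\alpha\supset\beta$. For (H) use Proposition \ref{pr:open}.

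By Proposition \ref{pr:lattice}(1), one translated copy of $\pi$ now gives the $k$-translations of (C), which are
\[
T_k,F^*_\gamma\Ra\gamma,T_{k+1}\qquad\text{and}\qquad T_k,\Gamma_0\Ra\Delta_0,T_{k+1}.
\]
Cutting $T_{k+1}$ with the corresponding members of $\mathcal A_{k+1}$ gives $\mathcal A_k$.
\end{proof}

Derive each sequent $\beta\Ra\alpha\supset\beta$ once, by weakening and $\impI$. The sequents $\mathcal A_{n+1}$ follow from $T_{n+1}\Ra$ by weakening. Apply Proposition \ref{pr:step} for $k=n,\dots,0$. Since $T_0\equiv\top$, we arrive at $\sigma$, and also at
\begin{equation}\label{eq:claims}
F^*_\gamma\Ra\gamma\qquad\text{for }\gamma\in I.
\end{equation}
The whole derivation contains $n+1$ translated copies of $\pi$, and at most $n+n(n+1)$ applications of $\impI$. This proves the converse of Theorem \ref{th:extract}.

\begin{theorem}\label{th:build}
From a sequent $\sigma$ with $n$ subformulas, a disjunction circuit for $\sigma$ and a verification of it, one can compute in polynomial time a $\supset$-analytic $\LJ$-derivation of $\sigma$ with at most $n(n+2)$ applications of $\impI$.
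\end{theorem}

\section{A feasible subformula property}

Composing the two conversions gives the following.

\begin{theorem}\label{th:sub}
Let formulas be stored as circuits, and let lines be reusable. There is a polynomial time algorithm that transforms any $\LJ$-derivation of a sequent with $n$ subformulas into a $\supset$-analytic derivation of the same sequent with at most $n(n+2)$ applications of $\impI$.
\end{theorem}

The rest of this section shows that both kinds of sharing are needed.

\subsection{Sharing of formulas}

Let $C$ be a monotone circuit without constants, with $m$ inputs and output node $o$. For $j=0,1$ take atoms $p^j_i$ for the inputs and $q^j_v,r^j_v$ for the nodes $v$. Let $\circ^0$ be $\circ$, and let $\circ^1$ be its dual. Put $R^j_v:\equiv p^j_i$ if $v$ is the $i$-th input, and $R^j_v:\equiv q^j_u\circ^jq^j_w$ if $v=u\circ w$. Define
\[
D^j:\equiv\bigwedge_v(q^j_v\lor r^j_v),\qquad
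B^j:\equiv\bigvee_v(R^j_v\land r^j_v),\qquad
\gamma^j_v:\equiv D^j\supset(B^j\lor q^j_v).
\]
Let $\Pi=\{p^0_i\lor p^1_i:1\le i\le m\}$, and let $\sigma_C$ be the sequent $\Pi\Ra\gamma^0_o,\gamma^1_o$. Its shape is taken from \cite{H07,J09}.

\begin{proposition}\label{pr:formulas}
The sequent $\sigma_C$ has a derivation of length polynomial in $|C|$. If it has a $\supset$-analytic derivation of length $L$, then $C$ is equivalent to a monotone formula of length $O(L^2)$.
\end{proposition}
\begin{proof}
The sequents $D^j,R^j_v\Ra B^j\lor q^j_v$ have lattice derivations of polynomial length. By $\impE$ and $\impI$ they give $p^j_i\Ra\gamma^j_v$ if $v$ is the $i$-th input, and $\gamma^j_u\circ^j\gamma^j_w\Ra\gamma^j_v$ if $v=u\circ w$. Hence $\Pi\Ra\gamma^0_v,\gamma^1_v$ follows by induction on $v$, with a bounded number of further lines for each node.

Now let $d$ be a $\supset$-analytic derivation of length $L$. Its only implications are $\gamma^0_o$ and $\gamma^1_o$. Read each formula of $d$ as a monotone formula, by replacing these two implications with new atoms $y_0,y_1$ and then replacing all $q^j_v,r^j_v$ with $\bot$. Let $E_j(y_0,y_1)$ be the disjunction of the formulas $\bigwedge\Gamma$, read in this way, over all conclusions $\Gamma\Ra\gamma^j_o$ of $\impI$ in $d$. Put
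\[
Y_j(\vec p^{\,0},\vec p^{\,1}):\equiv E_j(E_0(\bot,\bot),E_1(\bot,\bot)).
\]
This is a monotone formula of length $O(L^2)$. The sequents $E_j(\gamma^0_o,\gamma^1_o)\Ra\gamma^j_o$ are derivable, and by monotonicity so are $Y_j\Ra\gamma^j_o$. A monotone map on $\{0,1\}^2$ reaches a fixed point from $(0,0)$ in two steps. Hence $E_j(Y_0,Y_1)$ is classically equivalent to $Y_j$.

Let $a\in\{0,1\}^m$, with complement $\bar a$. Assign $a$ to $\vec p^{\,0}$, $\bar a$ to $\vec p^{\,1}$, and $Y_j(a,\bar a)$ to $y_j$. Under our reading every line of $d$ is true. Indeed, the axioms $\impE$ are true because $D^j$ is false, and the conclusions of $\impI$ are true by the fixed point property. The remaining axioms and rules are sound. Therefore
\begin{equation}\label{eq:Y}
Y_0(a,\bar a)=1\quad\text{or}\quad Y_1(a,\bar a)=1.
\end{equation}

Suppose $C(a)=0$. Assign $a$ to $\vec p^{\,0}$, give $q^0_v$ the value of the node $v$ on $a$, and give $r^0_v$ the opposite value. This falsifies $\gamma^0_o$ classically, whatever $\vec p^{\,1}$ is. Hence $Y_0(a,\vec 1)=0$.

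Suppose $C(a)=1$. The dual circuit rejects $\bar a$, so the same argument gives $Y_1(a,\bar a)=0$. By (\ref{eq:Y}) and monotonicity, $Y_0(a,\vec 1)=1$.

Thus $Y_0(\vec p^{\,0},\vec\top)$ is equivalent to $C$.
\end{proof}

\subsection{Sharing of lines}

Take atoms $p^0_i,p^1_i$ for $i<m$, and $g_0,\dots,g_m$. Put $\delta^j_i:\equiv p^j_i\supset g_{i+1}$, $A_0:\equiv\top$ and $A_{i+1}:\equiv A_i\land(p^0_i\lor p^1_i)$. Let
\[
\Theta_m:=\{(\delta^0_i\land\delta^1_i)\supset g_i:i<m\}\cup\{A_m\supset g_m\}.
\]

\begin{proposition}\label{pr:lines}
The sequent $\Theta_m\Ra g_0$ has a tree-like derivation of length polynomial in $m$. Every tree-like $\supset$-analytic derivation of it has at least $2^m$ lines.
\end{proposition}
\begin{proof}
Each sequent $\Theta_m,A_{i+1}\supset g_{i+1}\Ra A_i\supset g_i$ has a tree-like derivation with a bounded number of lines. Cut these together and use $A_0\equiv\top$.

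Now let a tree-like $\supset$-analytic derivation be given, and fix $b\in\{0,1\}^m$. For $J\subseteq\{0,\dots,m-1\}$ we evaluate its formulas by treating implications as atoms. The true atoms are the $p^{b_i}_i$ with $i\in J$. The false implications are the $\delta^{b_i}_i$ with $i<m$. True formulas remain true when $J$ grows.

The end-sequent is false for $J=\emptyset$. We climb the derivation, keeping the current line false. At a weakening or a cut, pass to a false premiss. At $\impI$ the introduced implication is false, so it is some $\delta^{b_i}_i$. Add $i$ to $J$; this makes the premiss false.

We end at a false axiom. The lattice axioms are true. So are the axioms $\impE$ for $\delta^j_i$, since $p^j_i$ or $\delta^j_i$ is false, and those for $(\delta^0_i\land\delta^1_i)\supset g_i$, since the conjunction is false. Hence the axiom is $A_m,A_m\supset g_m\Ra g_m$, and $J$ contains every $i<m$. So the implications introduced on our branch are exactly the $\delta^{b_i}_i$ for $i<m$. Different $b$ therefore lead to different leaves.
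\end{proof}

Raz and McKenzie \cite{RM} give functions of $m$ variables that have monotone circuits of polynomial size and require monotone depth $m^{\Omega(1)}$. A monotone formula of length $L$ can be balanced to monotone depth $O(\log L)$ \cite{Weg}, so these functions require monotone formulas of length $2^{m^{\Omega(1)}}$. Propositions \ref{pr:formulas} and \ref{pr:lines} now give the following.

\begin{theorem}\label{th:share}\leavevmode
\begin{enumerate}
\item There are sequents with derivations of length $m^{O(1)}$, all of whose $\supset$-analytic derivations have length $2^{m^{\Omega(1)}}$.
\item There are sequents with tree-like derivations of length $m^{O(1)}$, all of whose tree-like $\supset$-analytic derivations have size at least $2^m$.
\end{enumerate}
\end{theorem}

\section{Completeness of monotone circuits}

Let $\LJ^+$ be $\LJ$ with all substitution instances of classically valid sequents of monotone formulas as additional axioms. These axioms have lattice derivations, so they change only the sizes of derivations. For a derivable $\sigma$, let $s(\sigma)$ and $s^+(\sigma)$ be the least sizes of its derivations in $\LJ$ and in $\LJ^+$. Let $\mu(\sigma)$ be the least size of a disjunction circuit for $\sigma$.

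\begin{proposition}\label{pr:plus}
For derivable $\sigma$, the quantities $s^+(\sigma)$ and $|\sigma|+\mu(\sigma)$ are polynomially related.
\end{proposition}
\begin{proof}
Apply the construction of Subsection \ref{ss:extract} to an $\LJ^+$-derivation $d$. If $\Gamma\Ra\Delta$ is an instance of a valid monotone sequent, then $V_\Gamma\Ra V_\Delta$ is an instance of the same sequent, and so it has some classical derivation. The rest of the argument is unchanged, apart from the bound on the verification. Hence $\mu(\sigma)=O(|d|^3)$, and clearly $|\sigma|\le|d|$.

Conversely, let $F$ be a disjunction circuit. Let $A$ be the conjunction of all $x_\alpha\lor\bar x_\alpha$ and of the formulas $\overline{\bigwedge\Gamma}\lor\bigvee\Delta$ for $\Gamma\Ra\Delta$ in (S) and (H). Let $B$ be the disjunction of all $x_\alpha\land\bar x_\alpha$. The sequents $\Ra A$ and $B\Ra$ have classical derivations of polynomial size from (S) and (H).

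For $\Gamma\Ra\Delta$ in (C), the sequent $A,\Gamma\Ra\Delta,B$ is valid even when $x_\alpha$ and $\bar x_\alpha$ are independent atoms. So it is an axiom of $\LJ^+$, and two cuts give $\Gamma\Ra\Delta$. Thus $F$ has a verification of polynomial size using the new axioms. These axioms are closed under substitution, so Subsection \ref{ss:build} turns it into an $\LJ^+$-derivation of $\sigma$ of polynomial size.
\end{proof}

Suppose that the classical extended Frege system is polynomially bounded. Then every disjunction circuit $F$ has a verification of size polynomial in $|\sigma|+|F|$. By Theorem \ref{th:build}, $s(\sigma)$ is bounded by a polynomial in $|\sigma|+\mu(\sigma)$.

Suppose conversely that such a bound holds. Let $A$ be a classical tautology, written as a monotone formula in atoms $x_i,\bar x_i$. The sequent
\[
\{x_i\lor\bar x_i\}_i\Ra A,\{x_i\land\bar x_i\}_i
\]
is valid and monotone, hence derivable. It contains no implication, so $\mu=0$ by Proposition \ref{pr:K}. It therefore has a derivation of polynomial size. Reading $\bar x_i$ as $\lnot x_i$, we get a classical extended Frege proof of $A$ of polynomial size.

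Together with Theorems \ref{th:extract} and \ref{th:build}, this establishes the following.

\begin{theorem}\label{th:complete}
Let $\sigma$ range over the derivable sequents.
\begin{enumerate}
\item $s(\sigma)$ is polynomially related to the minimum of $|\sigma|+|F|+|\pi|$ over all disjunction circuits $F$ for $\sigma$ and verifications $\pi$ of $F$.
\item $s^+(\sigma)$ is polynomially related to $|\sigma|+\mu(\sigma)$.
\item $s(\sigma)$ is polynomially related to $|\sigma|+\mu(\sigma)$ iff the classical extended Frege system is polynomially bounded.
\end{enumerate}
\end{theorem}

By Proposition \ref{pr:K}, a monotone circuit lower bound can be located in the hard sequents themselves.

\begin{corollary}
Let $\sigma_m$ be derivable sequents such that $s(\sigma_m)$ is not bounded by a polynomial in $|\sigma_m|$. Then the classical extended Frege system is not polynomially bounded, or the functions $K_{\sigma_m}$ have no monotone circuits of polynomial size.
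\end{corollary}

\noindent
{\bf Remark}. Monotone interpolation is the special case in which $\sigma$ has the form $\{p^0_i\lor p^1_i\}_i\Ra\gamma_0,\gamma_1$ with $I=\{\gamma_0,\gamma_1\}$, as for the negation-free hard tautologies of \cite{J09}. Let $F$ be a disjunction circuit. For $\alpha\in S$, form $\alpha^-$ by replacing each $\gamma_j$ with its consequent, and then all atoms other than the $p^j_i$ with $\bot$. Put $Y_j:\equiv\gamma_j^-\lor F_{\gamma_j}[x_\alpha:=\alpha^-]$. The sequents $\alpha^-\Ra\alpha$ and (\ref{eq:claims}) show that $Y_j\Ra\gamma_j$ is derivable. Under an assignment satisfying all $p^0_i\lor p^1_i$, the set of $\alpha$ with $\alpha^-$ true is saturated and includes $\Gamma_0$. So $Y_0\lor Y_1$ is true by Definition \ref{df:circuit}.

\section{Frege and extended Frege proofs}

Throughout this section assume that the classical Frege system is polynomially bounded and that $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$. Let $\sigma$ be derivable. Call a formula or a derivation \emph{short} if its length is polynomial in $s(\sigma)+\|\sigma\|$. We construct a short derivation of $\sigma$. By Theorem \ref{th:share} it cannot in general be $\supset$-analytic.

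The monotone sequent calculus simulates the classical one on monotone sequents with a polynomial increase in length \cite{AGP,J11,BKKK}. By our first assumption, every short valid monotone sequent therefore has a short lattice derivation. Threshold functions have monotone formulas of polynomial length \cite{Val}. From now on let $T_k$ and $T_{k,\alpha}$ be formed with these, keeping $T_0\equiv\top$. The sequents of Proposition \ref{pr:threshold} then have short lattice derivations.

Let $F$ be the circuit given by Theorem \ref{th:extract} for a smallest derivation of $\sigma$. By our second assumption, each subformula $v$ of $F$ is classically equivalent to a short formula $v'$, monotone in the atoms $x_\alpha,\bar x_\alpha$. Take $v'\equiv v$ for atoms and constants. Let (H$'$) and (C$'$) be (H) and (C) with $F'_\gamma$ in place of $F_\gamma$. By the first assumption there is a short classical derivation $\pi'$ of (C$'$) from (S) and (H$'$).

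Write $v^{[k]}$ for $(v')^{(k)}$. This formula may depend on $k$, so we combine its versions into
\[
\widehat v:\equiv\bigwedge_{k\le n}\bigl(T_k\supset(v^{[k]}\lor T_{k+1})\bigr).
\]

\begin{proposition}\label{pr:hat}
Under the assumptions of this section, the following sequents have short derivations for every subformula $v$ of $F$ and every $k\le n$:
\[
\text{\rm(a)}\quad T_k,\widehat v\Ra v^{[k]},T_{k+1}
\qquad\qquad
\text{\rm(b)}\quad T_k,v^{[k]}\Ra\widehat v,T_{k+1}.
\]
\end{proposition}
\begin{proof}
Part (a) follows by $\impE$. We prove (b) for all $k$ by induction on $v$, treating each distinct subformula once. If $v$ is an atom or a constant, then $v^{[k]}$ does not depend on $k$, and $\impI$ gives $v^{[k]}\Ra\widehat v$.

Let $v\equiv u\circ w$. When exactly $k$ entries of a list are true, $T_{k,i}$ is the negation of the $i$-th entry. Hence
\[
T_k,u^{[k]}\circ w^{[k]}\Ra v^{[k]},T_{k+1}
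\qquad\text{and}\qquad
T_k,v^{[k]}\Ra u^{[k]}\circ w^{[k]},T_{k+1}
\]
are instances of valid monotone sequents, and have short derivations.

The first of them, together with (a) for $u,w$ and monotonicity, gives $T_k,\widehat u\circ\widehat w\Ra v^{[k]}\lor T_{k+1}$ for every $k$. By $\impI$ we get $\widehat u\circ\widehat w\Ra\widehat v$. The second, together with the induction hypothesis and monotonicity, gives $T_k,v^{[k]}\Ra\widehat u\circ\widehat w,T_{k+1}$. A cut yields (b).
\end{proof}

Repeat Subsection \ref{ss:build} with $\pi'$ for $\pi$ and $\widehat{F_\gamma}$ for $F^*_\gamma$. The proof of Proposition \ref{pr:open} is unchanged. Cutting its conclusion with Proposition \ref{pr:hat}(b) gives the $k$-translations of (H$'$). The translated copy of $\pi'$ gives the $k$-translations of (C$'$). Proposition \ref{pr:hat}(a) then gives $T_k,\widehat{F_\gamma}\Ra\gamma,T_{k+1}$, and $\mathcal A_k$ follows as before. There are polynomially many lines, all of them short. This yields our last result.

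\begin{theorem}\label{th:frege}
Assume that the classical Frege system is polynomially bounded and that $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$. Then every derivable sequent $\sigma$ has a derivation of length polynomial in $s(\sigma)+\|\sigma\|$. Hence a superpolynomial separation of intuitionistic Frege proofs from intuitionistic extended Frege proofs refutes one of these two assumptions.
\end{theorem}

\end{document}
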